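# CFR Eliminates Dominated Strategies in Finite Time: Tight Rates and a Sharp Threshold for Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside two-player zero-sum games, Counterfactual Regret Minimization (CFR) need not approach a Nash equilibrium. Gibson (2013) showed that, under hypotheses on the run, it plays iteratively strictly dominated actions and strategies in a vanishing fraction of iterations. We prove that iteratively strictly dominated strategies leave the current profile permanently after finitely many iterations, with no hypothesis on the run. For a fixed game size and $L$ rounds of dominance with margin $\epsilon$, the worst-case time is $\Theta(\epsilon^{-L-1})$. For dominated actions, it suffices that the relevant reach probabilities have a divergent sum.

We also determine which discounted versions of CFR have such a guarantee. With exponent $\alpha>0$ for positive regrets and $\beta$ for negative regrets, Discounted CFR eliminates iteratively strictly dominated strategies in all games if and only if $\beta>\min\{\alpha,1\}/2$. For all other $\beta$, there is a two-player game in which self-play eventually selects an iteratively strictly dominated action with probability one on every iteration. This case includes CFR⁺ and the recommended parameters of Discounted CFR.

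## 1 Introduction

Extensive-form games model sequential decisions made with private information. Large games of this kind are usually approached with Counterfactual Regret Minimization (CFR) [16] or one of its successors, such as CFR⁺ [13], Linear CFR and Discounted CFR (DCFR) [3]. In two-player zero-sum games these algorithms approximate a Nash equilibrium. In other games, low regret is a weak guarantee, since it is compatible with playing only strictly dominated strategies [14].

Gibson [4, Theorems 3 and 4] showed that CFR does better than its regret bound suggests. Suppose that only $o(T)$ of the first $T$ iterations have an information set without a positive regret. Then any iteratively strictly dominated strategy lies in the support of only $o(T)$ of the first $T$ profiles. The same holds for an iteratively strictly dominated action if, in addition, the opponents reach each relevant information set with probability at least some $\delta>0$ on a positive fraction of iterations. These results do not bound the time needed for elimination, and they do not cover sampling or discounting.

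We make three contributions. First, we classify the DCFR family. When $\beta>\min\{\alpha,1\}/2$, elimination is permanent and unconditional, with simultaneous or alternating updates and with or without sampling. Otherwise elimination fails, even in games where both of Gibson's hypotheses hold. For the usual parameters the outcome is as follows.

| Algorithm | $(\alpha,\beta)$ | Eliminates in every game |
|---|---|---|
| CFR | $(\infty,\infty)$ | yes |
| Linear CFR | $(1,1)$ | yes |
| DCFR, as suggested for pruning | $(3/2,1/2)$ | no |
| DCFR, default | $(3/2,0)$ | no |
| CFR⁺ | $(\infty,-\infty)$ | no |

Second, we prove that CFR permanently eliminates iteratively dominated actions whenever the relevant reach probabilities have a divergent sum. Removals of actions and of strategies may be interleaved. Third, we bound the elimination time of CFR and show that the exponent in the bound is optimal.

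Sections 2 and 3 fix notation and review earlier work. Section 4 introduces a notion of elimination that covers both actions and strategies. Section 5 states the theorems with proof sketches, and Section 6 concludes. Appendix A contains the complete proofs.

## 2 Games

### 2.1 Extensive Form

A **game** is a finite extensive-form game with perfect recall and any number of players. Player $i$ has information sets $\mathcal I_i$ and utility $u_i$, whose range is at most $\Delta$. The actions at $I$ are $A(I)$.

A **strategy** $\sigma_i$ gives a distribution $\sigma_i(I,\cdot)$ at every $I\in\mathcal I_i$. Its **support**, $\operatorname{supp}\sigma_i$, is the set of pure strategies $s_i$ with $\sigma_i(I,s_i(I))>0$ for all $I$. The support of a profile is the product of the players' supports.

Let $\pi^\sigma_{-i}(h)$ be the product of the chance and opponent probabilities along history $h$, and let $\pi^\sigma_{-i}(I)=\sum_{h\in I}\pi^\sigma_{-i}(h)$. This is the probability of reaching $I$ when player $i$ plays toward it. The **counterfactual value** at $I$ is
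$$v_i(I,\sigma)=\sum_{h\in I}\pi^\sigma_{-i}(h)\,\mathbb E_\sigma[u_i\mid\text{play starts at }h].$$
Both $v_i(I,\sigma)$ and $\pi_{-i}^\sigma(I)$ are expectations of the same quantities at a pure profile $s_{-i}$, drawn from $\sigma_{-i}$ independently at each information set.

Let $D(I)$ consist of $I$ and the information sets of player $i$ below it. For $J\in D(I)$, let $\pi_i^\sigma(I,J)$ be the product of player $i$'s probabilities on the way from $I$ to $J$. Perfect recall gives $\pi^\sigma_{-i}(J)\le\pi^\sigma_{-i}(I)\le1$.

We also allow $I$ to be the **root** $\varnothing$. In that case $v_i(\varnothing,\sigma)=u_i(\sigma)$, $\pi^\sigma_{-i}(\varnothing)=1$ and $D(\varnothing)=\mathcal I_i$.

### 2.2 Solution Concepts

A strategy $\tau_i$ is **strictly dominated against** a set $S_{-i}$ of pure opponent profiles if some strategy $\tau_i'$ earns strictly more against every member of $S_{-i}$. Repeatedly deleting such pure strategies leaves a product set $S^\infty$. A strategy, pure or not, is **iteratively strictly dominated** if it is strictly dominated against $S^\infty_{-i}$. This includes every deleted pure strategy.

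## 3 Regret Minimization

### 3.1 CFR and Its Discounted Variants

Fix $\alpha\in(0,\infty]$ and $\beta\in[-\infty,\infty]$, and put
$$p_t=\frac{t^\alpha}{t^\alpha+1},\qquad q_t=\frac{t^\beta}{t^\beta+1},\qquad \mu=\frac{\min\{\alpha,1\}}2 .$$
An exponent of $\infty$ means that the factor is always $1$, and an exponent of $-\infty$ means that it is always $0$.

On iteration $t$, player $i$ evaluates its current strategy $\sigma_i^t$ against the opponents. With **simultaneous** updates they play $\sigma^t_{-i}$. With **alternating** updates the players are updated in order, so each opponent $j<i$ already plays $\sigma_j^{t+1}$. Writing $\sigma$ for the resulting profile, set
$$r^t(I,a)=v_i(I,\sigma_{I\to a})-v_i(I,\sigma),\qquad \pi^t(I)=\pi^\sigma_{-i}(I),$$
where $\sigma_{I\to a}$ takes $a$ at $I$ and otherwise agrees with $\sigma$.

Starting from $R^0=0$, **DCFR** [3] performs the following update at every information set:
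$$\tilde R^t=R^{t-1}+r^t,\qquad R^t=p_t(\tilde R^t)^+-q_t(-\tilde R^t)^+. \tag{1}$$
The next strategy is given by regret matching [5]. That is, $\sigma^{t+1}(I,\cdot)$ is proportional to $R^t(I,\cdot)^+$, and it is uniform if this vector is zero. In particular, $\sigma^1$ is uniform.

With **sampling**, each $v_i(I,\sigma_{I\to a})$ is replaced by an estimate $\hat v(I,a)$, and $r^t$ is replaced in (1) by
$$\hat r^t(I,a)=\hat v(I,a)-\sum_b\sigma_i^t(I,b)\hat v(I,b).$$
We require that the estimates be uniformly bounded. Conditionally on all earlier updates, they must also be unbiased and satisfy $\mathbb E|\hat v(I,a)|\le C\pi^t(I)$ for a constant $C$. Chance sampling and external sampling [9] meet these requirements. So do exact values, for which $\hat r=r$.

### 3.2 Other Results on Learning and Dominance

For regret matching in normal-form games, Viossat and Zapechelnyuk [14] observed that an action with positive regret is an approximate best response to past play. They deduced that empirical frequencies of dominated strategies vanish in two-player games. Our Lemma 3 carries their observation to game trees and discounting. Hart and Mas-Colell [6] showed that the maximum regret stays positive once it is positive, and Anagnostides et al. [1] used monotonicity of the regret norm to study regret matching⁺. Both facts appear in Lemma 1.

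Brown and Sandholm [2] prove finite-time pruning results for CFR in two-player zero-sum games. Nisan and Zerah [10] prove elimination in time average for a broad class of normal-form learners, with domination by pure strategies. Wu, Xu and Yao [15] show that dual averaging can need time exponential in the number of elimination rounds. The second half of our lower bound uses their mechanism, in which accumulated scores delay each successive round.

Our counterexample uses slightly penalized copies of actions, the "feeble twins" of Hofbauer and Sandholm [7]. Sandholm, Dokumacı and Lahkar [11] showed that visits to the boundary let dominated strategies survive under the continuous-time projection dynamic. DCFR differs in that its step sizes are set by its own regrets, and it retains some memory of negative regret. The main work is to control these two scales in self-play. We do so with a ring of agents related to Jordan's three-player matching pennies [8].

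## 4 Dominated Actions and Elimination Sequences

Say that $\tau_i$ is **beaten at $I$ against $S_{-i}$ with margin $\epsilon>0$** if some strategy $\tau_i'$ satisfies
$$v_i(I,(\tau_i',s_{-i}))-v_i(I,(\tau_i,s_{-i}))\ge\epsilon\,\pi_{-i}^{s}(I)\qquad\text{for all }s_{-i}\in S_{-i}. \tag{2}$$
Since $S_{-i}$ is finite, a margin exists exactly when some $\tau'_i$ does strictly better against every member of $S_{-i}$ that reaches $I$. At the root, this is strict domination.

**Definition 1.** An **elimination sequence** is a chain $S^0\supseteq\dots\supseteq S^L$ of product sets of pure strategies, where $S^0$ contains all pure profiles and each $s_i\in S_i^{\ell-1}\setminus S_i^\ell$ is beaten against $S^{\ell-1}_{-i}$ at some $I\in\mathcal I_i\cup\{\varnothing\}$. We call $I$ a **witness** of the removal.

This is a form of conditional dominance [12]. Ordinary iterated dominance is the case in which all witnesses are roots.

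Gibson [4] calls an action $a$ at $I$ **strictly dominated** if one strategy has higher counterfactual value at $I$ than every strategy that takes $a$ there, whenever the opponents reach $I$. Suppose actions $a_1,\dots,a_L$ at $I_1,\dots,I_L$ are removed in turn, each being strictly dominated once its predecessors are gone. Then the pure strategies that avoid $a_1,\dots,a_\ell$ form the sets $S^\ell$ of an elimination sequence with witnesses $I_1,\dots,I_L$.

A player learns nothing at an information set that the opponents never reach. To measure how much is learned, put
$$w(t,T)=\prod_{k=t}^Tq_k,\qquad W^T=\sum_{t=1}^Tw(t,T),\qquad W^T(I)=\sum_{t=1}^Tw(t,T)\pi^t(I).$$

**Definition 2.** In a run of CFR ($\alpha=\beta=\infty$), $I$ is **recurrent** if $\sum_t\pi^t(I)=\infty$. For other parameters with $\beta>\mu$, it is recurrent if $\liminf_T W^T(I)/W^T>0$.

The root is recurrent in every run.

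## 5 Theoretical Analysis

Our main result classifies the parameters.

**Theorem 1.** *Let $\alpha>0$, and let the updates be simultaneous or alternating.*

*(i) Suppose $\beta>\mu$. In every game there is a finite $T_0$ such that, for all $t\ge T_0$ and all players $i$, no iteratively strictly dominated strategy $\tau_i$ satisfies $\operatorname{supp}\tau_i\subseteq\operatorname{supp}\sigma_i^t$. With sampling, this holds almost surely.*

*(ii) Suppose $\beta\le\mu$ and $\delta>0$. There is a two-player game, in which each $\pi_{-i}^\sigma(I)$ is a positive constant independent of $\sigma$, such that with exact values the following holds on all sufficiently late iterations. At a fixed information set, player 1 puts probability at least $1-\delta$ on strictly dominated actions. At another, player 2 puts probability $1$ on an iteratively strictly dominated action. Moreover, every pure strategy in $\operatorname{supp}\sigma_2^t$ is iteratively strictly dominated.*

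**Proof Sketch.** Positive regrets are $O(t^\mu)$, while for $\beta>0$ negative regrets remember about $t^{\min\{\beta,1\}}$ iterations. If $\beta>\mu$, the remembered loss of a dominated strategy outgrows all positive regrets. The strategy then has negative regret at some action it uses, and that action is not played.

For (ii), a ring of two-action agents generates a signal that rests alternately at $0$ and at $1$, each time for a large multiple of $t^\mu$ iterations. Another agent is paid for matching the signal, and each of its two actions has many copies that pay $\epsilon$ less. Repeated switching keeps this agent's positive regret of order $t^\mu$. Each rest erases much of the regret gap between the unused action and its copies, so the gap remains $O(\epsilon t^\mu)$. The copies therefore receive most of the probability. A final agent best responds to them. ∎

Part (i) applies to $\tau_i=\sigma_i^t$, so from some point on the current strategy itself is not iteratively dominated. We next turn to actions.

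**Theorem 2.** *Let $\beta>\mu$, with either update order and with or without sampling. Almost surely, every elimination sequence whose witnesses are recurrent satisfies $\operatorname{supp}\sigma^t\subseteq S^L$ for all sufficiently large $t$.*

*In particular, let $a_1,\dots,a_L$ be successively removed strictly dominated actions at $I_1,\dots,I_L$. If a run of CFR has $\sum_t\pi^t(I_\ell)=\infty$ for every $\ell$, then each $a_\ell$ has positive probability on only finitely many iterations.*

**Proof Sketch.** Every strategy supported by the current strategy is an approximate best response at $I$ to the opponents' discounted past play. If $I$ is recurrent, the error is $o(W^T(I))$. Once the earlier removals have taken effect, a strategy beaten at $I$ loses at least $\epsilon W^T(I)-O(1)$. Induction along the sequence finishes the argument. ∎

Our last result gives the time that CFR needs. Let $\kappa=\max_i\sum_{I\in\mathcal I_i}\sqrt{|A(I)|}$.

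**Theorem 3.** *Consider CFR with exact values, and elimination sequences of length $L\ge1$ in which every removal has the root as witness and has margin $\epsilon$.*

*(i) With either update order, $\operatorname{supp}\sigma^t\subseteq S^L$ for all*
$$t>49\,\kappa^2(1+\Delta/\epsilon)^{L+1}.$$

*(ii) There is an absolute constant $c>0$ and, for each $L$, a two-player game tree with the following property. For every $\epsilon\in(0,1/2]$ there are utilities, with range bounded independently of $\epsilon$, and a sequence as above, such that simultaneous CFR has $\operatorname{supp}\sigma^t\not\subseteq S^L$ for all $t\le c\,\epsilon^{-L-1}$.*

**Proof Sketch.** The first round is complete when a loss of $\epsilon T$ exceeds a regret of order $\sqrt T$. Each later round may have to undo all earlier history at rate $\epsilon$, which multiplies the time by order $1/\epsilon$. An agent that observes matching pennies realizes the first delay, and a chain of further agents realizes the others. ∎

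### 5.1 Remarks

Theorem 2 needs some reach condition. Let player 1 choose Out, with utilities $(2,0)$, or In. After In, player 2 chooses Fight, with utilities $(0,2)$, or Yield. After Yield, player 1 chooses Good, with utilities $(3,3)$, or Bad, with utilities $(0,0)$. Action dominance removes Bad, Fight and Out in that order. Simultaneous CFR nevertheless plays Out and Fight on every iteration after the first.

We use the standard uniform rule when no regret is positive. Gibson allows any rule, but assumes that the situation arises on only $o(T)$ iterations. By Lemma 1(i), that assumption implies that it arises only finitely often. Our proofs of Theorems 1(i) and 2 therefore apply in his setting as well.

Averaging does not repair the failure in Theorem 1(ii). Both information sets are first decisions of their players. Hence every weighted average whose weights have a divergent sum satisfies the two probability bounds in the limit.

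## 6 Conclusion

CFR permanently removes iteratively strictly dominated strategies, and the worst-case time has exponent $L+1$ in the inverse margin. For $\alpha>0$, discounting preserves elimination exactly when $\beta>\min\{\alpha,1\}/2$. Thus avoidance of dominated play supports using CFR and Linear CFR in non-zero-sum games, but the same argument is unavailable for CFR⁺ and default DCFR.

Our counterexamples are constructed for the purpose and have small margins. How often the effect occurs in natural games is open. So are the corresponding classifications for $\alpha\le0$ and for predictive variants of CFR.

## Appendix A. Proofs of Technical Results

Norms are Euclidean unless marked otherwise. Put $B_t=t^\mu$ and, when $\beta\le1$, $b_t=t^{\max\{\beta,0\}}$. For one information set on iteration $t$, write
$$Q=(R^{t-1})^+,\qquad \tilde Q=(\tilde R^t)^+,\qquad \rho=\|Q\|,\qquad\tilde\rho=\|\tilde Q\|.$$
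The next value of $\rho$ is $p_t\tilde\rho$, and $p_t\ge1/2$.

### A.1 Elimination

**Lemma 1.** *With or without sampling:*

*(i) $\|\tilde Q-Q\|^2\le\tilde\rho^2-\rho^2\le\|\hat r^t\|^2$.*

*(ii) The vector $R^t(I,\cdot)$ is zero or has a positive entry. Hence $\sigma^{t+1}(I,a)>0$ implies $R^t(I,a)\ge0$.*

*(iii) If $\|\hat r^t\|\le\Lambda$ for all $t$, then $\|(R^t)^+\|\le\Lambda B_t$.*

*(iv) If $\beta\le1$, then $W^T\le b_T$. If $\beta>0$, then $W^T\ge T^{\min\{\beta,1\}}/(2e^2)$.*

**Proof.** Regret matching gives $\langle Q,\hat r^t\rangle=0$. Therefore $\tilde\rho^2\le\|Q+\hat r^t\|^2=\rho^2+\|\hat r^t\|^2$. Also $\langle Q,\tilde Q\rangle\ge\langle Q,R^{t-1}+\hat r^t\rangle=\rho^2$, and expanding $\|\tilde Q-Q\|^2$ completes (i).

If $R^{t-1}=0$, play is uniform, so the entries of $\hat r^t$ sum to zero. If $R^{t-1}$ has a positive entry, then so does $R^t$, by (i). This proves (ii).

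Suppose $V_0=0$ and $V_t\le\frac{t^\gamma}{t^\gamma+1}(V_{t-1}+1)$, where $\gamma\in[0,\infty]$. Induction gives $V_t\le t^{\min\{\gamma,1\}}$. Taking $V_t=\|(R^t)^+\|^2/\Lambda^2$ proves (iii), and taking $V_t=W^t$ proves the upper bound in (iv).

For the lower bound, let $\gamma=\min\{\beta,1\}$ and consider the last $\lceil T^\gamma/2\rceil\le T^\gamma$ indices $t\le T$. Each is at least $T/2$, so each has $w(t,T)\ge\exp(-T^\gamma(T/2)^{-\gamma})\ge e^{-2}$. ∎

Let $\bar R^T=\sum_{t\le T}w(t,T)r^t$, formed from the exact instantaneous regrets, and define
$$E^T(I)=\sum_{J\in D(I)}\Big(\|R^T(J,\cdot)^+\|+2\|R^T(J,\cdot)-\bar R^T(J,\cdot)\|\Big).$$

**Lemma 2.** *If $\beta>\mu$, then almost surely every recurrent $I$ satisfies $W^T(I)\to\infty$ and $E^T(I)=o(W^T(I))$.*

**Proof.** Fix $J\in D(I)$. Update (1) can be written $R^t=q_t\tilde R^t+(p_t-q_t)(\tilde R^t)^+$. Hence, at $J$,
$$R^T-\bar R^T=\sum_{t\le T}w(t,T)(\hat r^t-r^t)+\sum_{t\le T}w(t+1,T)(p_t-q_t)(\tilde R^t)^+. \tag{3}$$

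For CFR, the second sum vanishes and $w=1$. The conditional second moment of $\hat r^t(J,\cdot)$ is $O(\pi^t(I))$, and telescoping gives
$$\sum_t\frac{\pi^t(I)}{(1+W^t(I))^2}\le1 .$$
Thus the martingale $\sum_t(\hat r^t-r^t)/(1+W^t(I))$ is bounded in $L^2$, and $\sum_t\|\hat r^t\|^2/(1+W^t(I))^2$ has finite expectation. Both series converge almost surely. On the event $W^T(I)\to\infty$, Kronecker's lemma shows that (3) is $o(W^T(I))$ and that $\sum_{t\le T}\|\hat r^t\|^2=o(W^T(I)^2)$. Lemma 1(i) then bounds $\|(R^T)^+\|$ as required.

For other parameters, it suffices to prove bounds of $o(W^T)$. By Lemma 1, $W^T\to\infty$ and $\|(R^T)^+\|=O(T^\mu)=o(W^T)$. Also
$$|p_t-q_t|\,\|(\tilde R^t)^+\|=O\big(t^{\mu-\min\{\alpha,\beta,1\}}\big)\to0 .$$
Since $w(t+1,T)\le\min\{1,2w(t,T)\}$, the second sum in (3) is $o(W^T)$.

Finally, $\sum_tw(t,T)^2\le W^T$. By Azuma's inequality, a coordinate of the first sum exceeds $\eta W^T$ in absolute value with probability at most $2\exp(-c\eta^2W^T)$, for a constant $c>0$. These probabilities are summable for each $\eta>0$, so the Borel–Cantelli lemma finishes the proof. ∎

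**Lemma 3.** *Suppose $\operatorname{supp}\sigma^t\subseteq S$ for all $t>T'$, where $S$ is a product set, and suppose $\tau_i$ is beaten at $I$ against $S_{-i}$ with margin $\epsilon$. If $\operatorname{supp}\tau_i\subseteq\operatorname{supp}\sigma_i^{T+1}$, then*
$$\epsilon W^T(I)\le(\Delta+\epsilon)T'+E^T(I).$$

**Proof.** Let $v^t(I,\tau)$ be the counterfactual value of a strategy $\tau$ against the opponents that player $i$ faces on iteration $t$. We use the standard decomposition (compare [4, Lemma 1])
$$v^t(I,\tau)-v^t(I,\sigma_i^t)=\sum_{J\in D(I)}\pi_i^\tau(I,J)\sum_a\tau(J,a)r^t(J,a). \tag{4}$$
To verify it, note that the left side is the $\tau(I,\cdot)$-average of $r^t(I,a)$ plus the corresponding differences at player $i$'s next information sets after $a$. Induction up the tree gives (4). For the root, sum over the player's first information sets.

Multiply (4) by $w(t,T)$ and sum over $t$, once for $\tau_i$ and once for the strategy $\tau_i'$ of (2). Every action used by $\tau_i$ has $R^T\ge0$, by Lemma 1(ii). Every action at $J$ has $R^T\le\|R^T(J,\cdot)^+\|$. Hence
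$$\sum_{t\le T}w(t,T)\big(v^t(I,\tau_i')-v^t(I,\tau_i)\big)\le E^T(I).$$
For $t>T'$, taking expectations in (2) shows that the difference in parentheses is at least $\epsilon\pi^t(I)$. For $t\le T'$, it is at least $-\Delta\ge\epsilon\pi^t(I)-(\Delta+\epsilon)$. ∎

**Proof of Theorem 2.** Work on the almost sure event of Lemma 2. Suppose the supports lie in $S^{\ell-1}$ for all $t>T'$. For a strategy removed in round $\ell$, the inequality of Lemma 3 fails for all large $T$. Only finitely many strategies are removed, so the supports eventually lie in $S^\ell$. Induction on $\ell$ proves the theorem. ∎

**Proof of Theorem 1(i).** By Theorem 2, the supports eventually lie in $S^\infty$. Iteratively strictly dominated strategies have only finitely many distinct supports. Choose one such strategy for each support, and apply Lemmas 2 and 3 to it at the root. ∎

**Proof of Theorem 3(i).** We may assume that some strategy is removed, so that $\lambda=1+\Delta/\epsilon\ge2$. Here $R^T=\bar R^T$ and $W^T=T$, and Lemma 1(iii) gives $E^T(\varnothing)\le\kappa\Delta\sqrt T$. Define $T_0=0$ and
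$$\sqrt{T_\ell}=2\kappa\lambda+\sqrt{\lambda T_{\ell-1}} .$$
Suppose the supports lie in $S^{\ell-1}$ after time $T_{\ell-1}$. If a strategy removed in round $\ell$ is in the support at time $t$, then Lemma 3 with $T=t-1$ gives $t\le\lambda T_{\ell-1}+2\kappa\lambda\sqrt t$, and so $t\le T_\ell$. Thus the supports lie in $S^\ell$ after time $T_\ell$. Finally,
$$\sqrt{T_L}=2\kappa\lambda\sum_{k=0}^{L-1}\lambda^{k/2}\le7\kappa\lambda^{(L+1)/2}.\qquad∎$$

### A.2 Networks of Agents

From now on, values are exact. A **network** is a finite set of agents, each owned by player 1 or player 2. The value of each action of an agent is an affine function of the action probabilities of the other player's agents.

Every network is realized by a game. Chance selects one agent for each player, uniformly and independently. Each player learns only its own agent and acts without seeing the other's action. Each agent is then an information set with constant positive $\pi_{-i}$. Its counterfactual values are sums over the opposing agents and their actions, so the terminal utilities can be chosen to give any prescribed affine functions. A player's utility is the sum of its agents' counterfactual values.

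To control the initial regrets, we may attach a **penalty of size $H$** to an action. After that action, the same player privately decides whether to lower the action's value by $4H$. On iteration 1 this decision is uniform, so the value falls by $2H$. On all later iterations the decision is never to lower it. Thus a penalty affects the agent only on iteration 1, under either update order.

A **binary agent** has actions $1$ and $0$. Let $x$ be its probability of action 1, and let its **signal** $\phi$ be the value of action 1 minus that of action 0. Its instantaneous regrets for actions 1 and 0 are $\phi(1-x)$ and $-\phi x$. Let $x'$ be the next value of $x$, and call $g=\tilde\rho-\rho$ the **gain**.

**Lemma 4.** *Suppose $\rho>0$ and $\phi\ge0$.*

*(i) We have $0\le x'-x\le\phi/\rho$ and $0\le g\le\phi(x'-x)$.*

*(ii) If $x>0$ and $x'<1$, then $x'-x\ge\phi/(3\tilde\rho)$ and $g\ge\phi(x'-x)/2$.*

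*(iii) If $x=x'=0$, the stored regret of action 1 increases by at least $\phi$.*

*The symmetric statements hold for $\phi\le0$.*

**Proof.** Put $\omega=x^2+(1-x)^2\in[1/2,1]$. Then
$$x'-x=\frac{(1-x)(\tilde Q(1)-Q(1))+x(Q(0)-\tilde Q(0))}{\|\tilde Q\|_1}.$$
The numerator lies in $[0,\phi\omega]$ and the denominator is at least $\rho$. This proves the bounds on $x'-x$ in (i).

In case (ii), both regrets are positive before and after the update. The numerator then equals $\phi\omega$, and $\tilde\rho^2-\rho^2=\phi^2\omega$. Therefore
$$g=\phi(x'-x)\frac{\|\tilde Q\|_1}{\tilde\rho+\rho}.$$
Since $\tilde Q(0)\le Q(0)$, we have $\tilde\rho\le\|\tilde Q\|_1\le\min\{\sqrt2\,\tilde\rho,\ \tilde\rho+\rho\}$. This proves (ii), and also the upper bound on $g$ in this case.

If $x'=1$, then $\tilde\rho=\tilde Q(1)\le\rho+\phi(1-x)$. If $x=0$, then $\tilde Q(0)=\rho$ and $\tilde Q(1)\le\phi$, so $g=\tilde Q(1)^2/(\tilde\rho+\rho)\le\phi x'$. This completes (i). Part (iii) holds because discounting cannot lower a nonpositive regret. ∎

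### A.3 A Clock Generated by Self-Play

**Lemma 5.** *Let $\beta\le\mu$ and $K\ge1$. There are a network, a binary agent of player 2 with probability $z^t$ of action 1, and a constant $C_1\ge1$ with the following property. Under either update order, all sufficiently late iterations are partitioned into consecutive **cycles**. If $B$ is the value of $B_t$ at the start of a cycle, then:*

*(i) the cycle has at most $C_1B$ iterations;*

*(ii) it contains at least $KB$ consecutive iterations with $z^t=0$, and later at least $KB$ consecutive iterations with $z^t=1$;*

*(iii) for $0<\eta\le1/2$, at most $\eta C_1B+2$ of its iterations have $|2z^t-1|<\eta$.*

**Proof.** Let $M=400$. We will choose an even $n\ge4$ and then $H\ge M$. In this proof, $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

Take binary agents $1,\dots,n$, with the odd agents owned by player 1. Extend the indices to all integers by $x_{j+n}=1-x_j$, so that agent $j+n$ is agent $j$ with its actions renamed. The signals are
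$$\phi_j=(M+1)x_{j-1}+(M-1)x_{j+1}-M. \tag{5}$$
They satisfy $\phi_{j+n}=-\phi_j$ and $|\phi_j|\le M$.

Attach a penalty of size $H$ to action 1 of agents $1,\dots,n$. Their first instantaneous regrets are $(-h_j,h_j)$ with $h_j\in[H/2,2H]$. Thus $x_1=\dots=x_n=0$ on iteration 2.

*Step 1: phases and laps.* Phase 1 starts on iteration 2. Phase $m$ ends with the iteration whose update brings $x_m$ to 1, and then phase $m+1$ starts. We will show that before and after every update in phase $m$,
$$x_{m-n+2}=\dots=x_{m-1}=1,\qquad x_{m+1}\le\tfrac14 . \tag{6}$$
It follows that phase $m$ starts with $x_m\le1/4$ and $x_{m+1}=0$. Under (6), equation (5) gives
$$\phi_j\ge1\quad(m-n+2\le j\le m-1),\qquad \phi_m=1+(M-1)x_{m+1},\qquad \phi_{m+1}=(M+1)x_m-M\le1. \tag{7}$$
So the agents at 1 in (6) stay there, and $x_m$ is nondecreasing. Agent $m+1$ stays at 0 until it sees $x_m>M/(M+1)$, and it is nondecreasing afterwards.

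A **lap** consists of phases $ln+1,\dots,(l+1)n$ for some $l\ge0$. Let $\mathcal T$ be the set of first iterations of laps, and put
$$P(k,t)=\prod_{l=k}^{t-1}p_l,\qquad G(t)=HP(1,t)+\sum_{k\in\mathcal T,\ k\le t}P(k,t).$$
We prove (6) together with $G(t)\ge40M$ by induction on $t\ge2$. In Steps 2–4, assume that both statements hold on iterations $2,\dots,t-1$, along with their consequence (9) below.

*Step 2: all regret norms are comparable to $G$.* Agent $m$ passes monotonically from 0 to 1 during phases $m-1$ and $m$. By Lemma 4(i), the updates of this passage with $\phi_m\le1$ have total gain at most 1. An update with $\phi_m>1$ must start from $x_m>M/(M+1)$, so such updates have total gain at most $M/(M+1)$. A passage therefore gains at most 2, and there is no gain between passages.

During phase $m$ we have $\phi_m\ge1$, and each step has size at most $M/\rho\le1/8$, by (9). In a completed phase, discard the last step and any step starting from 0. The remaining steps cover a distance of at least $1/2$, so they gain at least $1/4$ by Lemma 4(ii).

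A lap meets at most two passages of any agent. Hence each agent gains at least $1/4$ in a completed lap and at most 4 in any lap. At the start of iteration $t$, its norm is
$$\rho_j=h_jP(1,t)+\sum_{2\le k<t}g_j^kP(k,t),$$
where $g_j^k$ is its gain on iteration $k$. Since $P(k,t)$ is nondecreasing in $k$ and at most 1,
$$\frac{G(t)-1}4\le\rho_j\le4(G(t)+1). \tag{8}$$
Whenever $G(t)\ge40M$, (8) and $g\le M$ give, on iteration $t$,
$$8M\le G(t)/5\le\rho_j\le\tilde\rho_j\le5G(t). \tag{9}$$

*Step 3: $G$ stays large.* We have $q_l\le p_l$ for every $l$. By Lemma 1(iv), a negative regret at the start of iteration $k$ therefore has magnitude at most $2HP(1,k)+Mb_k\le2G(k)+Mb_k$.

In phase $m$, while $x_m$ remains 0, the regret of action 1 rises by at least 1 per iteration. Afterwards $x_m$ rises by at least $1/(15G)$ per iteration until its final step. Also, $G$ is nonincreasing within a phase. Hence a stretch of iterations that starts at $k$ and stays within one phase has length at most
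$$C(G(k)+b_k). \tag{10}$$

For $t\ge4$, consider the window of $\lfloor B_t^2/2\rfloor$ iterations before $t$. Every $k$ in the window is at least $t/2$, and so
$$P(k,t)\ge\exp\big(-(B_t^2/2)(t/2)^{-2\mu}\big)\ge e^{-1}.$$
It follows that $G(k)\le eG(t)$ in the window, and that the window contains at most $eG(t)$ lap starts. The window therefore meets at most $n(eG(t)+1)$ phases. By (10),
$$(G(t)+1)(G(t)+b_t)\ge cB_t^2/n. \tag{11}$$
Since $b_t\le B_t$ and $B_t\to\infty$, this forces $G(t)\ge40M$ for $t\ge t_0$, where $t_0$ does not depend on $H$. Choose $H$ so that $HP(1,t_0)\ge40M$. Then $G(t)\ge40M$ for $t<t_0$ as well.

*Step 4: the invariant persists.* Consider the updates of iteration $t$ in order, and let $m$ be the current phase. By (7), only the bound on $x_{m+1}$ needs proof. If agent $m+1$ has left 0, let $k_0\le t$ be the first iteration of the phase on which it saw $x_m>M/(M+1)$.

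On each iteration $k$ with $k_0<k<t$, agent $m$ starts above $M/(M+1)$ and ends below 1. It advances by at least $1/(15G(k))$, whereas agent $m+1$ advances by at most $5/G(k)$. Iterations $k_0$ and $t$ each advance agent $m+1$ by at most $1/(8M)$. Therefore
$$x_{m+1}\le\frac{75}{M+1}+\frac1{4M}<\frac14 .$$
This completes the induction for both update orders.

*Step 5: properties (i) and (iii).* Take $z=x_n$, and group the laps into consecutive pairs, starting with the first. These pairs are the cycles. In a cycle, $z$ rests at 0 for at least $n-2$ phases, rises, rests at 1 for at least $n-2$ phases, and falls.

By (9) and Lemma 1(iii), $G(t)=O(B_t)$, with a constant that may depend on $H$. So (10) gives (i) for a suitable $C_1$. Since $B_t=o(t)$, the ratio $B_t/B$ tends to 1 uniformly over any fixed number of consecutive cycles.

The value $z$ lies in $(1/4,3/4)$ only during the agent's own two phases. There it moves monotonically, and every step except the last has size at least $1/(15G)$. Enlarging $C_1$ gives (iii).

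*Step 6: property (ii).* During phase $m$, $x_m$ covers a distance of at least $3/4$ in steps of size at most $5M/G$. So the phase lasts at least $c$ times the minimum of $G$ over the phase.

If $\beta<\mu$, then $b_t=o(B_t)$, and (11) gives $G(t)\ge cB_t/\sqrt n$ for large $t$. Each late rest then lasts at least $c\sqrt n\,B$ iterations.

If $\beta=\mu$, then (11) gives $G(t)\ge cB_t/n$. So for large $m$, phases $m-n+1,\dots,m-2$ together last at least $cB$ iterations. Throughout them $x_m=0$ and $\phi_m\le-1$. Let $U\ge0$ be minus agent $m$'s regret for action 1. On each of these iterations, $U$ becomes at least $q_t(U+1)$, where $q_t=B_t/(B_t+1)$. Hence $U\ge c'B$ at the start of phase $m-1$, for an absolute constant $c'\in(0,1/2]$.

From then on, an iteration takes $U>M$ to at least $q_t(U-M)$. This map is increasing, and it lowers any value at most $c'B$ by at most $M+1$. Since $x_m$ stays at 0 while $U\ge0$, phases $m-1$ and $m$ together last at least $cB$ iterations. This holds for all large $m$, so each late rest lasts at least $c(n-2)B$ iterations.

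In both cases, a sufficiently large $n$ gives (ii). ∎

### A.4 Survival of Dominated Actions

Let $d\ge1$ and $0<\epsilon\le1/2$. A **tracker** of $z$ is an agent of player 1 with $A=2(d+1)$ actions $(a,k)$, where $a\in\{0,1\}$ and $0\le k\le d$. Their values are
$$v(1,k)=z-\epsilon\mathbf 1[k>0],\qquad v(0,k)=1-z-\epsilon\mathbf 1[k>0].$$
The actions with $k>0$ are **copies**, and they are strictly dominated. Let $f$ be their total probability, and let $\theta$ be the total probability of the actions $(1,k)$.

The discount map in (1) is nondecreasing and 1-Lipschitz in each coordinate. So the gap $\gamma_a=R(a,0)-R(a,k)$, which is the same for all $k>0$, is nonnegative and grows by at most $\epsilon$ per iteration. The tracker has $\rho>0$ after its first iteration.

**Proof of Theorem 1(ii).** Assume $\delta<1/4$, and choose $d$ with $d/(d+1)>1-\delta$. Take the network of Lemma 5 with $K=20\sqrt A$ and add a tracker of $z$. The ring does not depend on the tracker, so $C_1$ does not depend on $\epsilon$. We consider only sufficiently late cycles, in which $B_t=(1+o(1))B$.

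*Step 1: the gaps stay small.* The tracker's instantaneous regrets have magnitude at most 2. By Lemma 1, its stored regrets have magnitude at most $2\sqrt A\,B_t$.

Consider a rest with $z=1$, and let $Z=R(1,0)-R(0,0)$. Adding the instantaneous regrets raises $Z$ by 1. If $\tilde R(0,0)>0$, discounting lowers $Z$ by at most $(1-p_t)\tilde\rho=o(1)$. Thus $Z$ rises by at least $1/2$ per iteration until $R(0,0)\le0$. Since $|Z|\le4\sqrt A\,B_t$, this happens within $17\sqrt A\,B$ iterations.

From that point to the end of the rest, $\theta=1$ and all actions $(0,k)$ have negative instantaneous regret. On each of these iterations, $\gamma_0$ becomes $q_t(\gamma_0+\epsilon)$. There are at least $2B$ of them, and $q_t\le B_t/(B_t+1)$, so their factors $q_t$ have product at most $1/2$. A whole cycle therefore takes $\gamma_0$ to at most $\gamma_0/2+\epsilon C_1B$.

The rest with $z=0$ does the same for $\gamma_1$, and it brings $\theta$ to 0. As $B_t$ is nondecreasing,
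$$\limsup_{t\to\infty}\gamma_a/B_t\le3\epsilon C_1\qquad(a=0,1). \tag{12}$$

*Step 2: the regret norm stays large.* For a cycle, let $\Gamma=\sum\log(\tilde\rho^2/\rho^2)$, summed over its iterations. By Lemma 1(i),
$$\Gamma\ge\sum\frac{\|\tilde Q-Q\|^2}{\tilde\rho^2}. \tag{13}$$
One iteration changes $\theta$ by at most
$$\frac{\|\tilde Q-Q\|_1}{\|\tilde Q\|_1}\le\sqrt A\,\frac{\|\tilde Q-Q\|}{\tilde\rho}.$$
By Step 1, the cycle contains a run of $N$ updates, for some $N\ge1$, that takes $\theta$ from 0 to 1 with all intermediate values in $(0,1)$. The Cauchy–Schwarz inequality and (13) give $\Gamma\ge1/(AN)$.

Set $\eta=1/(12AC_1^2)$ and $\nu=\sqrt{\eta^3/8}$. Call a cycle **low** if $\tilde\rho\le\nu B$ throughout it. We claim that every late low cycle satisfies
$$\Gamma\ge4C_1/B. \tag{14}$$
If $N\le3\eta C_1B$, this follows from $\Gamma\ge1/(AN)$. Otherwise, by Lemma 5(iii), at least $\eta C_1B$ updates of the run, other than its first and last, have $|2z-1|\ge\eta$. In each of them, $(1,0)$ and $(0,0)$ have positive regret before and after the update, and their instantaneous regrets differ by at least $\eta$. Hence $\|\tilde Q-Q\|^2\ge\eta^2/2$, and (13) gives $\Gamma\ge\eta^3C_1/(2\nu^2B)=4C_1/B$. This proves (14).

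Now let $V=\log(\rho^2/B_t^2)$. On iteration $t$, it changes by
$$\log\frac{\tilde\rho^2}{\rho^2}+2\log p_t-2\mu\log\Big(1+\frac1t\Big)\ \ge\ \log\frac{\tilde\rho^2}{\rho^2}-\frac3{B_t^2}.$$
So $V$ falls by at most $3C_1/B=o(1)$ over any part of a cycle. By (14), it rises over a whole low cycle by at least $C_1/B$, which is at least the sum of $B_t^{-2}$ over that cycle.

Since $\sum_tB_t^{-2}=\infty$ and $V$ is bounded above, infinitely many cycles are not low. Each such cycle ends with $V\ge2\log\nu-o(1)$, and each low cycle ends with $V$ higher than at its start. Therefore
$$\liminf_{t\to\infty}\rho/B_t\ge\nu, \tag{15}$$
where $\nu$ does not depend on $\epsilon$.

*Step 3: the copies are played.* Sum the inequality $Q(a,k)\ge Q(a,0)-\gamma_a$ over all copies and divide by $\|Q\|_1\ge\rho$. This gives $f\ge d(1-f)-d(\gamma_0+\gamma_1)/\rho$. By (12) and (15),
$$\liminf_{t\to\infty}f\ge\frac d{d+1}\Big(1-\frac{6\epsilon C_1}\nu\Big).$$
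Choose $\epsilon$ so small that the right side exceeds $1-\delta$.

*Step 4: an iteratively dominated action takes over.* Add a binary agent of player 2 with signal $f-1/2$, on which no other agent depends. Its signal is eventually at least $1/4$, and then its regret norm is positive. By Lemma 4(iii), its probability $x$ eventually becomes positive. By Lemmas 4(ii) and 1(iii), $x$ then rises by at least a constant times $1/B_t$ per iteration until the step that reaches 1. Since $\sum_t1/B_t=\infty$, it does reach 1, and it stays there.

Every pure strategy of player 1 that uses a copy is strictly dominated. Once the copies are removed, $f=0$. Action 1 of the new agent is then strictly dominated, and so is every pure strategy of player 2 that uses it. ∎

### A.5 The Lower Bound for CFR

**Proof of Theorem 3(ii).** Take binary agents 1 and 2, owned by players 1 and 2. Put $y_j=2x_j-1$, and use the matching pennies signals $\phi_1=y_2$ and $\phi_2=-y_1$. Add a tracker of $z=x_2$ with $d=1$. Attach penalties of size 8 to action 0 of both binary agents and to the tracker's actions $(0,0)$ and $(0,1)$. Below, $c$ denotes positive absolute constants.

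*Step 1: the binary agents rotate.* For agent $j$, let $X_j=R_j(1)-R_j(0)$, and let $m_j>0$ be its larger regret. After iteration 1, both regret vectors equal $(8,-8)$. On each later iteration, the sum of agent $j$'s two regrets changes by $-\phi_jy_j$, and these changes cancel between the two agents. That sum equals $2m_j-|X_j|$, so
$$|X_1|+|X_2|=2(m_1+m_2). \tag{16}$$
By Lemma 1, $m_j\ge8/\sqrt2$ and $\|X\|=O(\sqrt t)$.

The sign of $y_j$ is that of $X_j$, and $|y_j|=1$ whenever $|X_j|\ge m_j$. By (16), this condition holds for the coordinate of $X$ with larger magnitude. Each iteration adds $(y_2,-y_1)$ to $X$, and the cross product of $X$ with this increment is
$$-(X_1y_1+X_2y_2)\le-\|X\|_\infty .$$
So $X$ turns clockwise through an angle in $[c/\sqrt t,\pi/2)$. By time $T$, $X_1$ has therefore crossed from negative to nonnegative at least $c\sqrt T-1$ times.

*Step 2: the tracker's regret grows like $\sqrt T$.* The tracker satisfies $R(1,0)-R(0,0)=X_1$ at all times. Let $\zeta$ be the smaller of the positive-regret norms of agent 1 and of the tracker. It is nondecreasing and at least 8, and each of these two agents has largest regret at least $\zeta/2$.

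Fix a crossing, and let $\zeta_0$ be the value of $\zeta$ just after it. At the crossing, $X_2>0$. While $|X_1|\le\zeta_0/2$, equation (16) gives $|X_2|\ge2m_2>1$, so $X_2$ keeps its sign and $y_2=1$. Thus, for at least the next $\zeta_0/2-2$ iterations, $X_1$ rises by 1 per iteration and remains in $[0,\zeta_0/2]$.

During these iterations, both regrets of agent 1 are nonnegative, and so are the tracker's regrets for $(1,0)$ and $(0,0)$. By Lemma 1(i), both squared norms rise by at least $1/2$ per iteration. Hence $\zeta^2$ rises by at least $\zeta_0/4-1\ge\zeta_0/8$, and so $\zeta$ rises by at least $1/17$. The stretches belonging to different crossings are disjoint. Together with $\zeta\ge8$, this shows that the tracker's largest regret $m$ is at least $c\sqrt T$ after every iteration $T\ge1$.

Since $R^T(a,1)=R^T(a,0)-\epsilon T$, some copy has regret at least $m/2$ whenever $\epsilon T\le c\sqrt T/2$. The positive regrets sum to at most $4m$. Also, $f=1/2$ on the first iteration. Therefore $f\ge1/8$ on the first $N_1$ iterations, for some $N_1\ge c\epsilon^{-2}$.

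*Step 3: each further round costs a factor $1/\epsilon$.* Put $f_1=f$. For $\ell=2,\dots,L$, add a binary agent with probability $f_\ell$ of action 1 and signal $8f_{\ell-1}-\epsilon$. These agents are owned alternately by players 2 and 1.

Suppose $f_{\ell-1}\ge1/8$ on the first $N_{\ell-1}$ iterations. The new agent's cumulative signal through time $T$ is then at least $\min\{T,N_{\ell-1}\}-\epsilon T$, which is nonnegative for $T\le N_{\ell-1}/\epsilon$. Under CFR, the cumulative signal is the difference between the agent's two regrets. Hence $f_\ell\ge1/2$ on the first $N_\ell$ iterations, for some $N_\ell\ge N_{\ell-1}/\epsilon$. By induction, $f_L>0$ for all $t\le c\,\epsilon^{-L-1}$.

In round 1, remove the pure strategies that use a copy. Each loses $\epsilon$ to the strategy that uses the original action and makes the same penalty decision. In round $\ell\ge2$, remove the remaining pure strategies with $f_\ell=1$. At that stage $f_{\ell-1}=0$, so the margin is again $\epsilon$. This is an elimination sequence with root witnesses, and $f_L>0$ implies $\operatorname{supp}\sigma^t\not\subseteq S^L$. The tree depends only on $L$, and the utilities are bounded independently of $\epsilon$. ∎

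## References

[1] I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, T. Sandholm. Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067, 2025.

[2] N. Brown, T. Sandholm. Reduced space and faster convergence in imperfect-information games via pruning. ICML, 2017.

[3] N. Brown, T. Sandholm. Solving imperfect-information games via discounted regret minimization. AAAI, 2019.

[4] R. Gibson. Regret minimization in non-zero-sum games with applications to building champion multiplayer computer poker agents. arXiv:1305.0034, 2013.

[5] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica 68, 2000.

[6] S. Hart, A. Mas-Colell. A general class of adaptive strategies. Journal of Economic Theory 98, 2001.

[7] J. Hofbauer, W. H. Sandholm. Survival of dominated strategies under evolutionary dynamics. Theoretical Economics 6, 2011.

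[8] J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. Games and Economic Behavior 5, 1993.

[9] M. Lanctot, K. Waugh, M. Zinkevich, M. Bowling. Monte Carlo sampling for regret minimization in extensive games. NIPS, 2009.

[10] N. Nisan, E. Zerah. Domination-avoiding learning agents cannot collude. arXiv:2606.01275, 2026.

[11] W. H. Sandholm, E. Dokumacı, R. Lahkar. The projection dynamic and the replicator dynamic. Games and Economic Behavior 64, 2008.

[12] M. Shimoji, J. Watson. Conditional dominance, rationalizability, and game forms. Journal of Economic Theory 83, 1998.

[13] O. Tammelin. Solving large imperfect information games using CFR⁺. arXiv:1407.5042, 2014.

[14] Y. Viossat, A. Zapechelnyuk. No-regret dynamics and fictitious play. Journal of Economic Theory 148, 2013.

[15] J. Wu, H. Xu, F. Yao. Multi-agent learning for iterative dominance elimination: formal barriers and new algorithms. COLT, 2022.

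[16] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NIPS, 2007.
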